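# Stalling from Open Sets and a Sharp Conditioning Threshold for the Armijo Newton Method on Semidefinite Variational Inequalities

Claude

*Autonomous unpublished manuscript*

We study the semismooth Newton method for the natural map of a strongly monotone semidefinite variational inequality, with Armijo constant $\gamma$ and backtracking factor $\rho$. For every $\gamma$ and $\rho$, we construct a strongly convex quadratic problem on which the iterates converge to a nonsolution from an open set of starting points. We then locate the onset of this failure for suitably scaled $C^1$ maps of condition number $\kappa$. For $\gamma\le1/3$, stalling is excluded for all $\rho$ and all dimensions exactly when $\kappa\le3-4\gamma$. For gradient maps the condition is $\kappa^{1/2}+\kappa^{-1/2}\le6-8\gamma$, which gives the threshold $17+12\sqrt2$ as $\gamma\to0$. For fixed $\rho$, we determine the threshold on the semidefinite cone when $\gamma\ge\rho$, and on the nonnegative orthant for all parameters.

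## 1. Introduction

Sun, Zhang, and Zhang [1] solve semidefinite variational inequalities by a resolvent algorithm whose subproblems are strongly monotone. They treat each subproblem by Newton's method on the natural map, with Armijo backtracking on the residual norm. Their Theorem 5.3 asserts global convergence whenever the generalized Jacobians are nonsingular. Its proof uses a first-order expansion that is uniform in the base point, [1, (5.15)], and semismoothness does not provide one. We ask how much of the assertion can be recovered.

The difficulty caused by kinks is well known. Pang's theorem on damped Newton methods [2] needs extra differentiability at the limit when the steps tend to zero, and Ralph [3] searches along a path instead of a line. Dussault, Frappier, and Gilbert [4] stress that the Newton-min direction need not be a descent direction, and they modify it. Without a line search, the method can cycle for $P$-matrices [5] and for a positive definite piecewise linear system [6]. Norm conditions for convergence of the undamped method on the second-order cone are given in [7]. These works leave open whether the unmodified Armijo method fails on strongly monotone problems from more than a negligible set of starting points, and at what condition number failure begins. We know of no earlier answer to either question.

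We measure conditioning by a modulus $r\in(0,1)$ and introduce an explicit increasing function $\Lambda(r)$. If $(1-\rho)\Lambda(r)>1-\gamma$, there is an affine semidefinite problem of modulus $r$ on which the method stalls from an open set, whichever generalized Jacobians are selected. Its linear part is the identity plus an operator of rank two, and can be taken self-adjoint. In particular, [1, Theorem 5.3] is false. Under the reverse strict inequality, no problem with a $C^1$ map of modulus $r$ stalls, provided that $r<1/\sqrt2$ or the cone is the orthant.

The counterexample has two parts. A diagonal block makes backtracking stop just short of a kink at every step, but the resulting orbit is unstable. Weakly coupled $2\times2$ blocks then stabilize it, using the curvature of the cone. Prescribing an orbit and building a problem around it is a familiar way to defeat line searches; see Mascarenhas [8]. Stabilizing an orbit by small feedback is the idea of Ott, Grebogi, and Yorke [9], and alternating two gains comes from periodic output feedback [10].

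Section 2 states the algorithm and the basic estimates, and Section 3 proves convergence. Section 4 constructs the affine problems and analyzes their line search. Section 5 produces the open set and derives the thresholds.

## 2. Preliminaries

Let $(E,K)$ be $(S^n,S^n_+)$ with the trace inner product, or $(\mathbb R^n,\mathbb R^n_+)$. The absolute value $|z|=2\Pi_K(z)-z$ is nonexpansive. For $f:E\to E$, the solutions of $VI(K,f)$ are the zeros of the natural map

$$\Phi(w)=w-\Pi_K(w-f(w))=\tfrac12\big(w+f(w)-|w-f(w)|\big).\tag{2.1}$$

We write $\partial$ for Clarke's generalized Jacobian [11]. If $f$ is $C^1$, then $\Phi$ is semismooth [12], [13, Section 7.4]. Thus it is directionally differentiable, and by [14, Theorem 2.3],

$$\sup_{V\in\partial\Phi(w+h)}\|Vh-\Phi'(w;h)\|=o(\|h\|)\quad\text{for each fixed }w.\tag{2.2}$$

**Definition 2.1.** Write $\Delta w=w-w'$ and $\Delta f=f(w)-f(w')$. The map $f$ has *modulus* $r\in(0,1)$ if

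$$\|\Delta w-\Delta f\|\le r\|\Delta w+\Delta f\|,\quad\forall w,w'\in E.\tag{2.3}$$

For $\kappa>1$, we use two classes of $C^1$ maps.

(i) $\mathcal M_\kappa$ consists of the maps that are $1$-Lipschitz and $\kappa^{-1}$-strongly monotone.

(ii) $\mathcal G_\kappa$ consists of the maps whose derivatives are self-adjoint with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$.

Multiplying $f$ by a positive constant does not change the solution. So these classes represent the strongly monotone maps and the strongly monotone gradients of condition number $\kappa$. Their members have modulus $r$, where

$$r^2=\frac{\kappa-1}{\kappa+1}\ \text{ for }\mathcal M_\kappa,\qquad r=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\ \text{ for }\mathcal G_\kappa.\tag{2.4}$$

The first value follows from $\|\Delta w\|^2+\|\Delta f\|^2\le2\kappa\langle\Delta w,\Delta f\rangle$. For the second, write $\Delta f=J\Delta w$ with $J$ an average of derivatives, and diagonalize $J$. Conversely, put $\ell=(1+r)/(1-r)$. Then (2.3) makes $f$ $\ell$-Lipschitz and $\ell^{-1}$-strongly monotone, so $VI(K,f)$ has a unique solution.

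**Algorithm 2.2**

*Data.* $w^0\in E$, $\gamma,\rho\in(0,1)$, and $\bar\tau\in(0,1]$. Start with $j=0$.

*Step 1.* Stop if $\Phi(w^j)=0$.

*Step 2.* Take any $V_j\in\partial\Phi(w^j)$ and solve $V_jd^j=-\Phi(w^j)$.

*Step 3.* Let $t_j$ be the largest $t\in\{\bar\tau,\bar\tau\rho,\bar\tau\rho^2,\dots\}$ such that

$$\|\Phi(w^j+td^j)\|\le(1-\gamma t)\|\Phi(w^j)\|.\tag{2.5}$$

*Step 4.* Put $w^{j+1}=w^j+t_jd^j$, increase $j$, and return to Step 1.

This is [1, Algorithm 5.2] with a constant first trial step. We say that it *stalls* if it generates an infinite sequence converging to a point that is not a solution.

**Lemma 2.3.** *Let $f$ be $C^1$ with modulus $r$, and put $P_w=(I+f'(w))/2$ and $Q_w=(I-f'(w))/2$.*

(a) *For all $w,w'$, we have $\|\Phi(w)-\Phi(w')\|\ge\ell^{-1}\|w-w'\|$.*

(b) *Every $V\in\partial\Phi(w)$ is nonsingular, with $\|V^{-1}\|\le\ell$.*

(c) *Fix $w^*$ and $r'\in(r,1)$, and put $P=P_{w^*}$. For $w,w'$ near $w^*$, $V\in\partial\Phi(w)$, and $h\in E$,*

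$$\|\Phi(w)-\Phi(w')-P\Delta w\|\le r'\|P\Delta w\|,\qquad\|Vh-Ph\|\le r'\|Ph\|.\tag{2.6}$$

*If $f$ is affine, then (2.6) holds everywhere with $r'=r$.*

*Proof.* By (2.1) and (2.3), $\Phi(w)-\Phi(w')$ is within $\frac r2\|\Delta w+\Delta f\|$ of $\frac12(\Delta w+\Delta f)$. Also $2\|\Delta w\|\le(1+r)\|\Delta w+\Delta f\|$. This gives (a).

Passing to derivatives, limits, and convex hulls, we obtain

$$\|Q_wh\|\le r\|P_wh\|,\qquad\|h\|\le(1+r)\|P_wh\|,\qquad\|Vh-P_wh\|\le r\|P_wh\|.$$

These give (b). Part (c) follows from the same estimates, since $f'$ is continuous and $P$ is invertible. □

Define

$$\Lambda(r)=\frac{2r}{1+r}\quad\Big(0<r\le\frac12\Big),\qquad\Lambda(r)=\frac1{2(1-r^2)}\quad\Big(\frac12\le r<1\Big).\tag{2.7}$$

This function is continuous and strictly increasing. It satisfies $\Lambda(1/\sqrt2)=1$ and tends to infinity as $r\to1$.

**Lemma 2.4.** *If $\|a-c\|\le r\|c\|$ and $\|b-c\|\le r\|c\|$, then $\|b\|\le\ell\|a\|$ and*

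$$\langle a,b\rangle\ge(1-\Lambda(r))\|a\|^2.\tag{2.8}$$

*There are unit vectors $(p,q),(p',q')\in\mathbb R^2$, with $p>0$, such that equality holds in (2.8) for*

$$a=(p',q')-r(p,q),\qquad b=(p',q')-r(-p,q).\tag{2.9}$$

*Proof.* We may assume $\|c\|=1$. Both norms lie in $[1-r,1+r]$, which gives the first claim. With $\alpha=\|a\|$, we have $2\langle a,c\rangle\ge\alpha^2+1-r^2$ and $\langle a,b\rangle\ge\langle a,c\rangle-r\alpha$. Hence

$$\frac{\langle a,b\rangle}{\alpha^2}\ge\frac12+\frac{1-r^2}{2\alpha^2}-\frac r\alpha.$$

On $[1-r,1+r]$, the right side is smallest at $\alpha=\min\{1+r,(1-r^2)/r\}$, where it equals $1-\Lambda(r)$.

For equality, take $a$ of this norm on the circle $\|a-c\|=r$, and take $b=c-ra/\alpha$. Since $\Lambda(r)>0$, these are distinct points of the circle. Rotating the plane so that $b-a$ is a positive multiple of $(1,0)$ gives (2.9). □

**Remark 2.5.** Let $f$ be as in Lemma 2.3. Step 3 terminates whenever $V_jd^j=\Phi'(w^j;d^j)$, and in particular wherever $\Phi$ is differentiable. Such a $V_j$ always exists. Indeed, $h\mapsto\Phi'(w;h)-P_wh$ is an $r$-contraction in the variable $P_wh$, so $\Phi'(w;\cdot)$ is onto. Moreover, $\Phi'(w;h)\in\partial\Phi(w)h$ by [14, Lemma 2.2].

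## 3. Convergence below the threshold

Throughout this section, $f$ is $C^1$ with modulus $r$, and $\Phi_j=\Phi(w^j)$.

Suppose that Algorithm 2.2 generates an infinite sequence and that $\Phi_j$ does not tend to zero. Then $\sum t_j<\infty$ by (2.5), and $\{d^j\}$ is bounded by Lemma 2.3(b). Hence $w^j\to w^*$ with $e=\Phi(w^*)\ne0$. Put

$$T_j=\sum_{i\ge j}t_i,\qquad h_j=w^j-w^*=O(T_j),\qquad P=P_{w^*},\qquad Q=Q_{w^*}.\tag{3.1}$$

**Lemma 3.1.** *In this situation, if $r<1/\sqrt2$ or $K=\mathbb R^n_+$, then*

$$\Phi_j=(1+T_j)e+o(T_j).\tag{3.2}$$

*Proof.* The sequence $S_j=(\Phi_j-e)/T_j-e$ is bounded, and we must show that it tends to zero.

*Case 1: $r<1/\sqrt2$.* Choose $r'\in(r,1/\sqrt2)$, and put $g=1-\Lambda(r')>0$ and $\theta_j=t_j/T_j$. Apply (2.2) and Clarke's mean value theorem [11, Proposition 2.6.5] on the segment from $w^*$ to $w^j$. Since $\Phi'(w^*;\cdot)$ is positively homogeneous, this gives

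$$V_jh_j=\Phi_j-e+o(T_j),\qquad\Phi(w^*+(1-\theta_j)h_j)=\Phi_j-\theta_j(\Phi_j-e)+o(t_j).\tag{3.3}$$

Let $v_j=h_j/T_j+d^j$. Then $V_jv_j=S_j+o(1)$ and $w^{j+1}=w^*+(1-\theta_j)h_j+t_jv_j$. Define $b_j$ by

$$\Phi_{j+1}=\Phi(w^*+(1-\theta_j)h_j)+t_jb_j.$$

By (2.6), both $b_j$ and $V_jv_j$ are within $r'\|Pv_j\|$ of $Pv_j$. Thus $b_j$ is bounded, and Lemma 2.4 yields $\langle S_j,b_j\rangle\ge g\|S_j\|^2-o(1)$.

Put $\beta_j=t_j/T_{j+1}$. Since $T_{j+1}=(1-\theta_j)T_j$, (3.3) gives $S_{j+1}=S_j+\beta_j(b_j+o(1))$. Therefore

$$\|S_{j+1}\|^2\ge\|S_j\|^2+2\beta_j\big(g\|S_j\|^2-o(1)\big).\tag{3.4}$$

If $\limsup\|S_j\|>0$, induction from a suitable large index gives $\|S_{j+1}\|^2\ge(1+g\beta_j)\|S_j\|^2>0$ for all later $j$. But $\sum\beta_j=\infty$, because $1+\beta_j=T_j/T_{j+1}$ and $T_j\to0$. This contradicts boundedness.

*Case 2: $K=\mathbb R^n_+$.* Let $z_j=(w^j-f(w^j))/2\to z^*$. Then $V_j=P_{w^j}-\Sigma_jQ_{w^j}$, where $\Sigma_j$ is diagonal with entries in $[-1,1]$ and $\Sigma_jz_j=|z_j|$. With $a_j=Pd^j+e$ and $b_j=Qd^j$, we have

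$$a_j=\Sigma_jb_j+o(1),\qquad z_{j+1}-z_j=t_j(b_j+o(1)).\tag{3.5}$$

Let a bar denote the average over $i\ge j$ with weights $t_i/T_j$, and let $\operatorname{Var}$ denote the corresponding total variance.

If $z^*_k\ne0$, the $k$th entry of $\Sigma_i$ is eventually $\operatorname{sign}z_k^*$. Hence $\bar a_k=\operatorname{sign}(z^*_k)\bar b_k+o(1)$. If $z_k^*=0$, sum the componentwise inequalities $\Sigma_i(z_{i+1}-z_i)\le|z_{i+1}|-|z_i|$ to obtain

$$\bar a_k\le-|z_{j,k}|/T_j+o(1)=-|\bar b_k|+o(1).\tag{3.6}$$

In both cases, $\bar a_k^2\ge\bar b_k^2-o(1)$.

On the other hand, $\|a_i\|^2\le\|b_i\|^2+o(1)$ by (3.5). Also $\operatorname{Var}b\le r^2\operatorname{Var}a$, because $\|Qh\|\le r\|Ph\|$. Hence

$$(1-r^2)\operatorname{Var}a+\sum_k(\bar a_k^2-\bar b_k^2)\le o(1).$$

It follows that $|\bar a_k|=|\bar b_k|+o(1)$ for every $k$, so (3.6) is an equality up to $o(1)$. Thus $T_j\bar a=|z^*|-|z_j|+o(T_j)$ in all coordinates. Since $h_j=-T_j\bar d$, we conclude that

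$$\Phi_j-e=Ph_j+|z^*|-|z_j|+o(T_j)=T_j(\bar a-P\bar d)+o(T_j)=T_je+o(T_j).$$

□

**Theorem 3.2.** *Let $f$ be $C^1$ with modulus $r$, and suppose that*

$$(1-\rho)\Lambda(r)<1-\gamma.\tag{3.7}$$

*If $r<1/\sqrt2$ or $K=\mathbb R^n_+$, then every infinite sequence generated by Algorithm 2.2 converges to the solution of $VI(K,f)$.*

*Proof.* By Lemma 2.3(a), it suffices to show that $\Phi_j\to0$. Suppose otherwise, and use the notation (3.1). Choose $r'>r$ that still satisfies (3.7).

For large $j$, the step $t=t_j/\rho$ was tried and rejected. Write $\Phi(w^j+td^j)=\Phi_{j+1}+(1-\rho)t\,b_j$. By (2.6), both $b_j$ and $-\Phi_j=V_jd^j$ are within $r'\|Pd^j\|$ of $Pd^j$. By Lemma 2.4 and the smoothness of the norm near $e$,

$$\|\Phi(w^j+td^j)\|\le\|\Phi_{j+1}\|-(1-\rho)(1-\Lambda(r'))t\|e\|+o(t).$$

Rejection means that the left side exceeds $(1-\gamma t)\|\Phi_j\|$. Therefore

$$\|\Phi_j\|-\|\Phi_{j+1}\|\le c\,t_j\|e\|+o(t_j),\qquad c=\frac{\gamma-(1-\rho)(1-\Lambda(r'))}\rho<1.$$

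Summing gives $\|\Phi_j\|\le(1+cT_j)\|e\|+o(T_j)$, contrary to (3.2). □

**Remark 3.3.** If $\Lambda(r)<1-\gamma$, then Step 3 terminates for every choice of $V_j$. Indeed, for affine $f$, Lemmas 2.3(c) and 2.4 give

$$\|\Phi(w^j+td^j)\|^2\le\big(1-2(1-\Lambda(r))t+\ell^2t^2\big)\|\Phi_j\|^2.$$

So every $t\le t_*=2(1-\gamma-\Lambda(r))/\ell^2$ passes (2.5). The residual then decreases by the dimension-free factor $1-\gamma\min\{\bar\tau,\rho t_*\}$ at each step. For $C^1$ maps, the same estimate with $r'$ close to $r$ shows that all sufficiently small steps pass.

## 4. A family of affine problems

The following assumption is in force until the end of the proof of Theorem 5.4.

**Assumption 4.1.** The numbers $r,\gamma,\rho\in(0,1)$ satisfy $(1-\rho)\Lambda(r)>1-\gamma$, and $\iota\in\{1,-1\}$.

Choose $r_0\in(0,r)$ and a positive integer power $\sigma$ of $\rho$ such that, with $\theta=1-\sigma$,

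$$(1-\rho/\theta)\Lambda(r_0)>1-\gamma.\tag{4.1}$$

Take $p,q,p',q'$ from Lemma 2.4 for $r_0$, and define

$$\begin{aligned}
X_0&=2^{-1/2}\operatorname{diag}(p,q,-p,-q),&Y_0&=2^{-1/2}\operatorname{diag}(p',q',p',q'),\\
Z_0&=\operatorname{diag}(0,3,0,-3),&\Sigma&=\operatorname{diag}(1,1,-1,-1),\\
e_0&=Y_0/r_0-\Sigma X_0,&N_0&=\sqrt2\,p\operatorname{diag}(1,0,1,0).
\end{aligned}\tag{4.2}$$

The matrices $X_0,Y_0$ are orthonormal. With $a,b$ as in (2.9), we have $e_0=\operatorname{diag}(a,a)/(\sqrt2r_0)$ and $N_0=\operatorname{diag}(b-a,b-a)/(\sqrt2r_0)$. Hence

$$-\langle e_0,N_0\rangle=\Lambda(r_0)\|e_0\|^2.\tag{4.3}$$

Fix $\varepsilon>0$ such that $r_0(1+\varepsilon^2)\le r$ and

$$4\varepsilon<\|e_0\|\min\big\{1-\gamma,\ (1-\rho/\theta)\Lambda(r_0)-(1-\gamma)\big\}.\tag{4.4}$$

A *pencil* is an affine function $\xi=(x,y)\mapsto Z_1+xX_1+yY_1$ with symmetric matrix values. Its *weight* is $\|X_1\|^2+\|Y_1\|^2$. Take an auxiliary pencil of weight at most $\varepsilon^2$; it may be absent. Form the direct sums

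$$X=X_0\oplus X_1,\quad Y=Y_0\oplus Y_1,\quad Z=Z_0\oplus Z_1,\quad e=e_0\oplus0,\quad N=N_0\oplus0$$

in $S^n$. Put

$$L\xi=xX+yY,\qquad\xi(v)=r_0\big(\langle Y,v\rangle,\ \iota\langle X,v\rangle\big),\qquad Cv=L\xi(v).\tag{4.5}$$

The linear map $\xi(\cdot):S^n\to\mathbb R^2$ is onto, $C$ has rank two, $C^*=\iota C$, and $\|C\|\le r_0(1+\varepsilon^2)\le r$. We may therefore use $v$ as an affine coordinate on $S^n$ and define $f$ by

$$w=e+|Z|+v+(Z+Cv),\qquad f(w)=e+|Z|+v-(Z+Cv).\tag{4.6}$$

**Lemma 4.2.** *The map $f$ is affine with modulus $r$, and $f'-I$ has rank two. With $\kappa$ given by (2.4), it belongs to $\mathcal G_\kappa$ if $\iota=1$, and to $\mathcal M_\kappa$ if $\iota=-1$.*

*Proof.* We have $\Delta w+\Delta f=2\Delta v$, $\Delta w-\Delta f=2C\Delta v$, and $f'=(I-C)(I+C)^{-1}$. This gives the modulus and the rank. If $C$ is self-adjoint, so is $f'$, and its spectrum lies in $[\ell^{-1},\ell]$. If $C$ is skew, then $f'$ is orthogonal, and

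$$\langle\Delta f,\Delta w\rangle=\|\Delta v\|^2-\|C\Delta v\|^2\ge\frac{1-r^2}{1+r^2}\|\Delta w\|^2.$$

□

In the coordinate $v$, the natural map is

$$\Psi(v)=e+v-\Gamma(\xi(v)),\qquad\Gamma(\xi)=|Z+L\xi|-|Z|.\tag{4.7}$$

Algorithm 2.2 is unchanged by an affine change of the variable. Since $\xi(\cdot)$ is onto, every Newton direction $D$ at $v$ satisfies

$$D=-\Psi(v)+Wd,\qquad d=(d_x,d_y)=\xi(D),\qquad\text{for some }W\in\partial\Gamma(\xi(v)).\tag{4.8}$$

**Lemma 4.3.** *There is $\eta\in(0,\|e\|/4)$ with the following property. Let $B>0$, let $\tau>0$ be sufficiently small in terms of $B$, and suppose that $\xi(v)=(x,y)$ and $D$ satisfy (4.8) and*

$$\|\Psi(v)-e\|\le\eta,\qquad\|(x,y)-(\tau,0)\|\le B\tau^2,\qquad\|d-(-1,0)\|\le B\tau.\tag{4.9}$$

*Then $t=\theta\tau$ passes the Armijo test, and every $t\in[\theta\tau/\rho,1]$ fails it. For $t=\theta\tau$, we also have $\|\Psi(v+tD)-\Psi(v)\|\le2t\|e\|$.*

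*Proof.* By (4.7) and (4.8), with $\xi=\xi(v)$,

$$\Psi(v+tD)=(1-t)\Psi(v)-\big[\Gamma(\xi+td)-\Gamma(\xi)-tWd\big].$$

Let $\theta\tau\le t\le1$. The auxiliary block of $\Gamma$ is $\varepsilon$-Lipschitz, so it contributes at most $2\varepsilon t\|d\|$ to the bracket.

At $\xi$, the first four diagonal entries of $Z+L\xi$ have the signs of $\Sigma$. The second and fourth keep their signs at $\xi+td$, so they contribute nothing. The first and third contribute $|z_\pm|-z_\pm$, where

$$z_\pm=2^{-1/2}\big(p(x+td_x)\pm p'(y+td_y)\big)=2^{-1/2}p(\tau-t)+O(t\tau).$$

Thus, for small $\tau$,

$$\big\|\Psi(v+tD)-(1-t)\Psi(v)+\max\{t-\tau,0\}N\big\|\le3\varepsilon t.\tag{4.10}$$

For $t=\theta\tau<\tau$, both assertions follow from (4.10), (4.4), and $\eta<\|e\|/4$.

For $t\ge\theta\tau/\rho$, we have $t-\tau\ge(1-\rho/\theta)t$. Let $\hat\Psi=\Psi(v)/\|\Psi(v)\|$. By (4.3), $-\langle\hat\Psi,N\rangle$ is positive and close to $\Lambda(r_0)\|e\|$ when $\eta$ is small. Taking the inner product with $\hat\Psi$ in (4.10) gives

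$$\|\Psi(v+tD)\|\ge(1-t)\|\Psi(v)\|+t\big[-(1-\rho/\theta)\langle\hat\Psi,N\rangle-3\varepsilon\big].$$

By (4.4), the last bracket exceeds $(1-\gamma)\|\Psi(v)\|$ for small $\eta$. Hence the test fails. □

We now reduce the Newton equation to the plane. The *potential* of a pencil $\mathcal Z$ is $\frac12\operatorname{tr}(\mathcal Z|\mathcal Z|)$ minus its first-order Taylor polynomial at $\xi=0$. Potentials and weights add under direct sums. Multiplying a pencil by $c\in\mathbb R$ multiplies its potential by $c|c|$ and its weight by $c^2$.

Let $\psi$ be the potential of the auxiliary pencil. Put

$$\omega=pp'+qq',\qquad h=1/r_0-\omega>0,\qquad\nu=(\iota/r_0-\omega)/h.\tag{4.11}$$

Since $|\omega|\le1$, we have $\nu=1$ when $\iota=1$, and $\nu<0$ when $\iota=-1$.

**Lemma 4.4.** *Suppose that $\xi=\xi(v)$ is small and $px>|p'y|$. Then $Hd=-\Theta(\xi)$, where*

$$\Theta(\xi)=(\nu y,1+x)-\frac1h\nabla\psi(\xi),\qquad H=\begin{pmatrix}0&\nu\\1&0\end{pmatrix}-\frac1hH_1.\tag{4.12}$$

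*Here $H_1$ is a sum, over the direct summands of the auxiliary pencil, of elements of the generalized Jacobians of the gradients of their potentials.*

*Proof.* The adjoint of $L$ is $L^*=(\langle X,\cdot\rangle,\langle Y,\cdot\rangle)$. Thus $L^*v=(\iota y,x)/r_0$ and $L^*e=(0,h)$. In the stated region, the first block of $\Gamma$ is $\Sigma(xX_0+yY_0)$, and it contributes $\omega(y,x)$ to $L^*\Gamma$. The auxiliary block contributes $\nabla\psi$, because the gradient of $\frac12\operatorname{tr}(z|z|)$ is $|z|$. Hence $L^*\Psi=h\Theta$. Applying $L^*$ to (4.8), block by block, gives the assertion. □

For a large integer $i_0$, we shall use the scales

$$\tau_j=\sigma^j\bar\tau\rho^{i_0}/\theta,\qquad j\ge0.\tag{4.13}$$

Each $\theta\tau_j$ is a trial step, and all earlier trial steps lie in $[\theta\tau_j/\rho,1]$. Moreover, $\sum_{i\ge j}\theta\tau_i=\tau_j$.

**Theorem 4.5.** *Under Assumption 4.1, there is an affine problem on $\mathbb R^4_+$, with the properties in Lemma 4.2, on which Algorithm 2.2 stalls from a suitable starting point.*

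*Proof.* Omit the auxiliary pencil, and restrict the construction to diagonal matrices. By Lemma 4.4, $d=(-1-x,0)$ when $y=0$ and $x>0$ is small. The numbers

$$x_j=\prod_{i\ge j}(1-\theta\tau_i)^{-1}-1=\tau_j+O(\tau_j^2)$$

satisfy $x_{j+1}=x_j-\theta\tau_j(1+x_j)$.

Choose $v^0=O(\tau_0)$ with $\xi(v^0)=(x_0,0)$. For large $i_0$, induction with Lemma 4.3 gives $t_j=\theta\tau_j$, $\xi(v^j)=(x_j,0)$, and $\|\Psi(v^j)-e\|=O(\tau_0)$. The steps are summable and the residual stays away from zero, so the algorithm stalls. □

## 5. Stalling from an open set

The orbit in Theorem 4.5 needs an exact choice of $x_0$. We now design the auxiliary pencil so that errors in this choice are corrected. The first lemma supplies the feedback law.

**Lemma 5.1.** *Let $A=\operatorname{diag}(\alpha_1,\alpha_2)$ with $1<\alpha_1<\alpha_2$. Let $k,g\in\mathbb R^2$ with $|g_2|>g_1>0$, and let $\varepsilon'>0$. There are finitely many reals $a_i,m_i$ with $\sum|m_i|(a_i^2+3)\le\varepsilon'$, a number $\delta>0$, and a nonempty bounded open set $\Omega\subset\mathbb R^2$ with the following property.*

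*Let $\zeta\in\Omega$ and $s=\zeta_1+\zeta_2$. Let $\mu=\sum m_i\chi_i$, where*

$$\chi_i\in[0,1],\qquad\chi_i=1\ \text{ if }s<a_i-\delta,\qquad\chi_i=0\ \text{ if }s>a_i+\delta.\tag{5.1}$$

*Then the closed ball of radius $\delta$ about $A(\zeta+k+\mu g)$ lies in $\Omega$.*

*Proof.* First take $k=0$ and disregard the bound involving $\varepsilon'$. Let $\mathbf 1=(1,1)^T$ and $\zeta^*=-(I+A)^{-1}Ag$. The hypotheses give $\mathbf 1^Tg\ne0$ and $s^*=\mathbf 1^T\zeta^*\ne0$.

For any $k_0,k_1$, there is thus a smooth compactly supported function $\varphi$ with

$$\varphi(\pm s^*)=\pm1,\qquad\varphi'(s^*)=k_0,\qquad\varphi'(-s^*)=k_1.$$

The map $T(\zeta)=A(\zeta+\varphi(s)g)$ interchanges $\zeta^*$ and $-\zeta^*$. The derivative of $T^2$ at $\zeta^*$ is $AP_1AP_0$, where $P_i=I+k_ig\mathbf 1^T$.

Take $k_0=-1/\mathbf 1^Tg$. Then $P_0g=0$, and the range of $P_0$ is spanned by $z=(1,-1)^T$. Moreover,

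$$AP_1Az=A^2z+k_1(\alpha_1-\alpha_2)Ag.$$

Since $g,Ag$ form a basis, we can choose $k_1$ so that this vector is a multiple of $g$. Then $(AP_1AP_0)^2=0$.

Hence, in a suitable norm, a small open ball $U_0$ about $\zeta^*$ satisfies $T^2(\overline U_0)\subset U_0$. Take a bounded open neighborhood $U_1$ of $T(\overline U_0)$ with $T(\overline U_1)\subset U_0$, and put $\Omega=U_0\cup U_1$. Then $T(\overline\Omega)$ is a compact subset of $\Omega$.

Let $a_0<a_1<\cdots$ be a finite grid of spacing $\delta$ covering the support of $\varphi$, and put $m_i=\varphi(a_{i-1})-\varphi(a_i)$ for $i\ge1$. At most three grid points lie within $\delta$ of $s$. By telescoping, (5.1) implies

$$|\mu-\varphi(s)|\le4\delta\max|\varphi'|.$$

The required property therefore holds for small $\delta$.

This property is preserved when $a_i,m_i,\delta,\Omega$ are all multiplied by the same positive number. So we can make $\sum|m_i|$ arbitrarily small while keeping $|a_i|\le1$. For general $k$, translate $\Omega$ by the fixed point $\zeta^\circ$ of $\zeta\mapsto A(\zeta+k)$, and translate each $a_i$ by $\mathbf 1^T\zeta^\circ$. The bound involving $\varepsilon'$ then holds if the scaling factor is small enough. □

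We apply the lemma with $\varepsilon'=\varepsilon^2/(2h)$ and

$$A=\operatorname{diag}(\sigma^{-2},\sigma^{-3}),\qquad k=\theta^2\big(1,-\tfrac32-\sigma\big),\qquad g=\theta^2\big(\theta,\ \sigma^2-1+2/\nu\big).\tag{5.2}$$

The inequality $|g_2|>g_1>0$ holds both for $\nu=1$ and for $\nu<0$. Fix the resulting $a_i,m_i,\delta,\Omega$.

Let $\lambda_i(\xi)$ be the smaller eigenvalue of

$$B_i(\xi)=\begin{pmatrix}1-a_ix&x\\x&y\end{pmatrix}.\tag{5.3}$$

It is analytic near $\xi=0$, where the eigenvalues are $0$ and $1$.

**Lemma 5.2.** *There is an auxiliary pencil of weight at most $\varepsilon^2$ such that, near $\xi=0$,*

$$-\frac\psi h=\phi(x)+\frac12\sum_im_i\min\{\lambda_i,0\}^2,\qquad\phi(x)=-\frac{\nu(1+\sigma)}6x^3+O(x^5).\tag{5.4}$$

*The function $\phi$ is analytic, and each term in (5.4) comes from one direct summand.*

*Proof.* For $b>0$, the pencil

$$\begin{pmatrix}x+b&x\\x&x-b\end{pmatrix}$$

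has weight $4$ and eigenvalues $x\pm\sqrt{x^2+b^2}$. Its potential is $2x\sqrt{x^2+b^2}-2bx=x^3/b+O(x^5)$. Multiply it by $c_0=(\varepsilon/4)\operatorname{sign}\nu$, and choose $b$ so that $c_0|c_0|/b=h\nu(1+\sigma)/6$. This produces $\phi$ with weight $\varepsilon^2/4$.

The pencil $B_i\oplus(-B_i-I)$ has weight $2(a_i^2+3)$. Near zero, half the trace in the definition of its potential equals

$$\tfrac12\|B_i\|^2-\min\{\lambda_i,0\}^2-\tfrac12\|B_i+I\|^2.$$

The first and last terms have an affine sum, so the potential is $-\min\{\lambda_i,0\}^2$. Multiply this pencil by $c_i$, where $c_i|c_i|=hm_i/2$. These summands have total weight $h\sum|m_i|(a_i^2+3)\le\varepsilon^2/2$. □

From now on, $f$ is defined by (4.6) with this pencil. For $x>0$, introduce coordinates at scale $\tau$ by

$$x=\tau+u\tau^2,\qquad y=x^2+sx^3,\qquad\zeta(\xi,\tau)=(-\theta u,\ s+\theta u).\tag{5.5}$$

Note that $s=\zeta_1+\zeta_2$.

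**Lemma 5.3.** *For all sufficiently small $\tau$, if $\xi=\xi(v)$ satisfies $\zeta(\xi,\tau)\in\Omega$, then every Newton direction at $v$ satisfies*

$$d=(-1,0)+O(\tau),\qquad\zeta(\xi+\theta\tau d,\ \sigma\tau)\in\Omega.\tag{5.6}$$

*The estimate is uniform in $v$ and in the generalized Jacobian.*

*Proof.* All estimates below are uniform, since $u$ and $s$ are bounded on $\Omega$. We have $\det B_i=y(1-a_ix)-x^2$, and the larger eigenvalue of $B_i$ is analytic and equals $1+O(x)$. Hence

$$\lambda_i=(s-a_i)x^3+O(x^4),\qquad\nabla\lambda_i=\big(-2x+O(x^2),\ 1+O(x)\big).\tag{5.7}$$

Each element of the generalized Jacobian of $\min\{\lambda_i,0\}\nabla\lambda_i$ has the form $\chi_i\nabla\lambda_i\nabla\lambda_i^T+O(x^3)$. Here $\chi_i\in[0,1]$, with $\chi_i=1$ if $\lambda_i<0$ and $\chi_i=0$ if $\lambda_i>0$. By (5.7), these numbers satisfy (5.1) for small $\tau$. Put $\mu=\sum m_i\chi_i$.

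By Lemmas 4.4 and 5.2, $Hd=-\Theta$, where

$$H=\begin{pmatrix}-\nu(1+\sigma)x+4\mu x^2+O(x^3)&\nu-2\mu x+O(x^2)\\1-2\mu x+O(x^2)&\mu+O(x)\end{pmatrix},\qquad\Theta=\begin{pmatrix}\frac12\nu\theta x^2+O(x^3)\\1+x+O(x^3)\end{pmatrix}.\tag{5.8}$$

Since $\det H=-\nu+O(x)$, the vector $d$ is bounded. Using the two rows alternately, we find first that $d_y=O(x)$, then that $d_x=-1+O(x)$, and then that

$$\begin{aligned}
d_x&=-1+\alpha x+O(x^2),&\alpha&=-1-\theta\mu,\\
d_y&=-(1+\sigma)x+\beta x^2+O(x^3),\qquad&\beta&=-\frac\theta2+(1+\sigma)\alpha+\frac{2\theta\mu}\nu.
\end{aligned}\tag{5.9}$$

This proves the first assertion.

Let $t=\theta\tau$ and $(x^+,y^+)=\xi+td$. Then

$$x^+=\sigma\tau+(u+\theta\alpha)\tau^2+O(\tau^3),$$

and

$$\begin{aligned}
y^+-(x^+)^2&=sx^3+t(d_y-2xd_x)-t^2d_x^2\\
&=sx^3+\theta\tau\big(\theta x+(\beta-2\alpha)x^2\big)-\theta^2\tau^2(1-2\alpha x)+O(\tau^4)\\
&=\big(s+\theta^2u+\theta\beta-2\theta\sigma\alpha\big)\tau^3+O(\tau^4).
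\end{aligned}$$

Thus the coordinates of the new point at scale $\sigma\tau$ satisfy

$$\sigma^2u^+=u+\theta\alpha+O(\tau),\qquad\sigma^3s^+=s+\theta^2u+\theta\beta-2\theta\sigma\alpha+O(\tau).$$

Substituting (5.9), we obtain

$$\begin{aligned}
\sigma^2\zeta_1^+&=\zeta_1+\theta^2+\theta^3\mu+O(\tau),\\
\sigma^3\zeta_2^+&=\zeta_2-\theta^2\big(\tfrac32+\sigma\big)+\theta^2\big(\sigma^2-1+2/\nu\big)\mu+O(\tau).
\end{aligned}\tag{5.10}$$

By (5.2), this says that $\zeta^+=A(\zeta+k+\mu g)+O(\tau)$. For small $\tau$, the error has norm at most $\delta$, and Lemma 5.1 gives $\zeta^+\in\Omega$. □

**Theorem 5.4.** *Let $r,\gamma,\rho\in(0,1)$ satisfy*

$$(1-\rho)\Lambda(r)>1-\gamma.\tag{5.11}$$

*There are $n$ and an affine map $f:S^n\to S^n$ of modulus $r$, with $f'-I$ of rank two, such that the following holds. For each $\bar\tau\in(0,1]$, Algorithm 2.2 for $VI(S^n_+,f)$ stalls from every point of a nonempty open subset of $S^n$, for all choices of the $V_j$.*

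*The map can be chosen in either $\mathcal G_\kappa$ or $\mathcal M_\kappa$, with $\kappa$ given by the corresponding formula in (2.4).*

*Proof.* Take the map constructed above. Its stated properties follow from Lemma 4.2. With the scales (4.13), put

$$U=\big\{v:\ \|\Psi(v)-e\|<\eta/2,\ \ \langle Y,v\rangle>0,\ \ \zeta(\xi(v),\tau_0)\in\Omega\big\}.$$

This set is open. It is nonempty for large $i_0$: we have $\Psi(0)=e$, and every $\xi$ with $\zeta(\xi,\tau_0)\in\Omega$ equals $\xi(v)$ for some $v=O(\tau_0)$. Increase $i_0$ so that $2\tau_0\|e\|<\eta/2$ and Lemmas 4.3 and 5.3 apply for all $\tau\le\tau_0$.

Let $v^0\in U$. We claim that, for all $j$,

$$\zeta(\xi(v^j),\tau_j)\in\Omega,\qquad\|\Psi(v^j)-e\|<\eta/2+2(\tau_0-\tau_j)\|e\|.\tag{5.12}$$

This holds for $j=0$. If it holds for $j$, then (5.5) and Lemma 5.3 give (4.9) with a constant $B$ independent of $j$ and $i_0$. By Lemma 4.3, the line search returns $t_j=\theta\tau_j=\tau_j-\tau_{j+1}$, and the residual changes by at most $2t_j\|e\|$. Lemma 5.3 then gives (5.12) for $j+1$.

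The steps are summable and the Newton directions are bounded, so the iterates converge. Their limit has residual norm at least $\|e\|-\eta>0$. Finally, the image of $U$ in the coordinate $w$ is open. □

Since $\Lambda$ is unbounded, Theorem 5.4 applies to every pair $(\gamma,\rho)$ with a suitable $r<1$. For $\iota=1$, the variational inequality is the optimality condition for minimizing a strongly convex quadratic function over $S^n_+$.

**Corollary 5.5.** *Consider $C^1$ problems of modulus $r$ in all dimensions.*

(a) *On $S^n_+$, for fixed $\gamma$, stalling is impossible for every $\rho$ if and only if $\Lambda(r)\le1-\gamma$.*

(b) *For $\gamma\le1/3$, the corresponding necessary and sufficient conditions for the two classes are*

$$\kappa\le3-4\gamma\quad\text{for }\mathcal M_\kappa,\qquad\kappa^{1/2}+\kappa^{-1/2}\le6-8\gamma\quad\text{for }\mathcal G_\kappa.\tag{5.13}$$

(c) *Fix $\gamma$ and $\rho$. On $S^n_+$ assume $\gamma\ge\rho$; on $\mathbb R^n_+$ make no such assumption. Then stalling is impossible under (3.7) and occurs under (5.11).*

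*Each failure on $S^n_+$ asserted here occurs for an affine map and an open set of starting points.*

*Proof.* If $\Lambda(r)\le1-\gamma$, then $r<1/\sqrt2$ and (3.7) holds for every $\rho$. Otherwise, (5.11) holds for small $\rho$. Theorems 3.2 and 5.4 give (a), and the same equivalence within each of the two classes.

For $r\ge1/2$, (2.4) and (2.7) give

$$\Lambda=\frac{\kappa+1}4\quad\text{for }\mathcal M_\kappa,\qquad\Lambda=\frac{\kappa^{1/2}+2+\kappa^{-1/2}}8\quad\text{for }\mathcal G_\kappa.$$

For $r<1/2$ and $\gamma\le1/3$, both $\Lambda(r)\le1-\gamma$ and the relevant inequality in (5.13) hold. This proves (b).

If $\gamma\ge\rho$, then (3.7) forces $r<1/\sqrt2$. So (c) follows from Theorems 3.2, 4.5, and 5.4. □

As $\gamma\to0$, the thresholds in (5.13) tend to $3$ and $17+12\sqrt2\approx33.97$. With step halving, $\rho=1/2$, Theorem 5.4 gives an open set of stalls for every $\gamma$ once $\kappa\ge7$ in $\mathcal M_\kappa$, or $\kappa\ge97+56\sqrt3\approx194$ in $\mathcal G_\kappa$.

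**Example 5.6.** The problems of Theorem 5.4 occur as subproblems in [1]. In the notation of that paper, take

$$M(a,b)=a+b,\quad A=\frac1\ell I,\quad B=-\frac1{2\ell}I,\quad F=f-\frac1{2\ell}I,\quad G=I,\quad c_k=1,\quad x^k=0.$$

Then [1, Assumption 4.3] holds, and the map $F_k$ in [1, (5.1)] equals $f$. All generalized Jacobians are nonsingular by Lemma 2.3(b). Hence Theorem 5.4 contradicts [1, Theorem 5.3].

A useful case does survive. Let $M(A,B)=I$, and let $c_kF$ be $C^1$, monotone, and $1$-Lipschitz on $S^n$. Then $\|2\Delta w+c_k\Delta F\|^2\ge5\|c_k\Delta F\|^2$, so $F_k$ has modulus $1/\sqrt5$. By Theorem 3.2 and Remark 3.3, Algorithm 2.2 is well defined and globally convergent for every $\rho$ and every $\gamma<(3-\sqrt5)/2$.

**Remark 5.7.** For a fixed pair $(\gamma,\rho)$, two cases are not settled in general. One is equality in (3.7). The other is the part of (3.7) with $r\ge1/\sqrt2$ on the semidefinite cone, which is nonempty only when $\gamma<\rho$. In Theorem 5.4, the order $n$ depends on the parameters, and the starting points are not required to lie in the cone. Openness concerns the starting point; we make no claim about perturbations of $f$.
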